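\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Wait}{\mathrm{Wait}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bL}{\bar\Lambda}

\begin{document}
\title{Forecasting Popularity with Near-Minimax Regret\\ over Arbitrarily Many Ages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the regret of learning when and what to forecast in the multi-stage popularity prediction model of Xu, van der Schaar, Liu and Li. Each of $K$ videos reveals a $d$-dimensional context at each of $N$ ages, and every age has its own unknown propagation law. Under H\"older conditions of order $\alpha$, we show that the minimax regret of the complete prediction policy is
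$\tilde\Theta\big((1+\Lambda)^{\alpha/(2\alpha+d)}K^{(\alpha+d)/(2\alpha+d)}\big)$,
where $\Lambda$ is the accumulated cost of delay. The number of ages does not appear, even in the logarithms. A normalized reward that adds accuracy to a decreasing timeliness term has $\Lambda\le1$, so learning all ages together is essentially no harder than learning one. The original guarantee has a larger exponent and covers a single age, while general multi-stage bounds with the optimal exponent grow polynomially in $N$. Our algorithm (Patient-Forecast) runs in polynomial time and does not need the smoothness parameters.
\end{abstract}

\section{Introduction}
An advertiser or a content provider who follows a video through a social network must decide what popularity to expect and when to commit to that expectation. Each further period of observation makes the forecast better informed and less valuable. Xu, van der Schaar, Liu and Li~\cite{Xu} cast this tradeoff as an online learning problem. At each of $N$ ages the learner sees a context and either issues a forecast or waits. After the last age, the whole record of the video becomes available.

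Their main result \cite[Theorem 2]{Xu} concerns one age, with the policies of all other ages held fixed. For $K$ videos with $d$-dimensional contexts and $\alpha$-H\"older expected rewards, it bounds the regret under worst-case arrivals by
\begin{equation}\label{old}
O\big(K^{1-\frac{\alpha}{d+p}}\big),\qquad p=\tfrac{3\alpha+\sqrt{9\alpha^2+8\alpha d}}{2}>3\alpha,
\end{equation}
and under best-case arrivals by $O(K^{2/3})$. No rate is given for the complete policy, in which all ages learn together.

For one age, it is known that $p$ in \eqref{old} can be replaced by $2\alpha$. The harder question is what the other ages cost. Each of them adds an unknown function to be learned, and errors at late ages distort the value of waiting at early ones. The experiments of \cite{Xu} already use $N=100$, and $N$ grows without limit as the observation period is shortened. Must a forecaster who looks more often learn more slowly?

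We show that the cost of the ages is governed by the accumulated cost of delay $\Lambda$, defined in \eqref{budget}, rather than by their number. Our contributions are as follows.
\begin{itemize}
\item We bound the regret of the complete policy by
\[
\tilde O\big((1+\Lambda)^{\frac{\alpha}{2\alpha+d}}K^{\frac{\alpha+d}{2\alpha+d}}\big),
\]
uniformly in $N$. The reward used in \cite{Xu} has $\Lambda\le1$ after normalization. For uniform arrivals we need the Lipschitz condition of \cite{Xu}, imposed for every grid policy at the later ages. For arbitrary arrivals we also need similar contexts to propagate similarly.
\item For best-case arrivals we lower the exponent from $\frac23$ to $\frac23-\frac{\alpha}{6\alpha+3d}$, again for the complete policy and uniformly in $N$. One polynomial-time algorithm attains both bounds without knowing the smoothness or the arrival scenario.
\item We prove that both exponents of $K$ and the power of $1+\Lambda$ are optimal. In particular, no bound with the optimal exponent can be free of $N$ for all rewards.
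\end{itemize}

Section II reviews earlier results and Section III sets up the model. Section IV explains why errors need not accumulate over the ages. Section V presents the algorithm and the regret bounds, and Section VI concludes. The proofs of the theorems are in the Appendix.

\section{Related Works}
We discuss the forecasting problem first and then the general theory of multi-stage learning. Table~\ref{tab} summarizes the comparison.

\subsection{Timely Prediction and Contextual Learning}
The model is due to \cite{Xu}, as is the observation that the rewards of unselected actions can be computed afterwards. The same tradeoff is studied as early classification of time series, where backward induction has been learned with consistency guarantees~\cite{Ebihara}.

For a single decision, the rate $K^{(\alpha+d)/(2\alpha+d)}$ is well known from nonparametric classification~\cite{AT} and from bandits with covariates~\cite{RZ,PR,Slivkins}. Locally adaptive full-information algorithms are given in~\cite{KC}. We claim no novelty for the single-age exponent. What is new here is that the same rate holds for any number of coupled ages.

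\subsection{Optimal Stopping and Reinforcement Learning}
Adaptive $Q$-learning~\cite{SBY} applies to the complete policy and, for $\alpha=1$, has worst-case regret $\tilde O(N^{5/2}K^{(d+1)/(d+2)})$. It needs less feedback than we do, and smoothness of the optimal values only. With full trajectories, every stopping policy can be evaluated and uniform convergence can be used~\cite{GDB}. However, the class of policies on $D\approx\epsilon^{-d/\alpha}$ cells per age has log-cardinality of order $ND$. Balancing $K\epsilon$ against $\sqrt{NDK}$ leaves a factor $N^{\alpha/(2\alpha+d)}$. Keeping only $1/\epsilon$ ages removes this factor but worsens the exponent of $K$.

Bounds with little or no dependence on the horizon are known when all stages share one transition law~\cite{ZJD,ZZFD}, and for stopping problems with independent observations~\cite{JKMS,Wang}. In our problem the observations are dependent and the law changes with the age.

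Our estimator is a variant of Egloff's dynamic look-ahead regression~\cite{Egloff}, which interpolates between the methods of \cite{LS} and \cite{TVR}. Spending few samples on low-variance corrections is the principle of multilevel Monte Carlo~\cite{Giles}. To these ideas we add a look-ahead that is dyadic in the cost of delay, a variance bound in terms of that cost, and an online allocation of videos that keeps the ages independent.

\begin{table}[t]
\centering
\caption{Worst-case regret for $\Lambda\le1$, without logarithms. The assumptions differ as described in the text.}\label{tab}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
Method & Ages & Regret\\ \hline
Adaptive-Partition \cite{Xu} & one & $K^{1-\frac{\alpha}{d+p}}$, $p>3\alpha$\\ \hline
Single-stage methods \cite{RZ,PR} & one & $K^{\frac{\alpha+d}{2\alpha+d}}$\\ \hline
$Q$-learning, $\alpha=1$ \cite{SBY} & all & $N^{5/2}K^{\frac{d+1}{d+2}}$\\ \hline
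Counting policies & all & $N^{\frac{\alpha}{2\alpha+d}}K^{\frac{\alpha+d}{2\alpha+d}}$\\ \hline
Counting, with fewer ages & all & $K^{\frac{2\alpha+d}{3\alpha+d}}$\\ \hline
This paper & all & $K^{\frac{\alpha+d}{2\alpha+d}}$\\ \hline
\end{tabular}
\end{table}

\section{System Model}
\subsection{Propagation and Popularity}
Videos $k=1,\dots,K$ arrive in sequence and are independent of each other. At age $n\in\{1,\dots,N\}$, video $k$ shows a context $x^k_n\in\cX_n\subseteq[0,1]^d$. Its popularity status $s^k$, which lies in a finite set $\cS$, is revealed after age $N$. As in \cite[Algorithm 2]{Xu}, all contexts and the status are observed before the next video is handled. The law of $x^k_1$ is arbitrary and may depend on $k$, so any sequence of initial contexts fixed in advance is allowed. We drop $k$ when discussing one video.

\subsection{Prediction Reward}
Issuing the forecast $a\in\cS$ at age $n$ earns a known reward $U(a,s,n)\in[0,1]$. Only the first forecast counts, and it must be issued by age $N$. The \emph{accumulated cost of delay} is $\Lambda=\Lambda_N$, where
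\begin{equation}\label{budget}
\Lambda_n=\sum_{t<n}\sup_{a,s}\big(U(a,s,t)-U(a,s,t+1)\big)^+ .
\end{equation}
Thus postponing a given forecast from age $u$ to age $m$ loses at most $\Lambda_m-\Lambda_u$. We write $\bL=1+\Lambda$, so that $1\le\bL\le N$. If $U=\theta(a,s)+\lambda\psi(n)$ with $\lambda>0$ and $\psi$ nonincreasing, as in \cite{Xu}, the sum telescopes and $\Lambda\le1$.

The \emph{tail} of a video at age $n$ consists of the contexts after age $n$ and the rewards $U(a,s,m)$ for $a\in\cS$, $m\ge n$. We assume that the context is a Markov state: given $x_1,\dots,x_n$, the tail has a law $P_n(\cdot|x_n)$ that is the same for all videos. These kernels are taken to be consistent with each other from every starting context. The property holds when $(x_1,\dots,x_N,s)$ is a Markov chain, in particular when contexts record their history. It is what makes the backward induction of \cite[Section IV]{Xu} valid. The kernels are unknown and may change arbitrarily with $n$.

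\subsection{Prediction Policy}
The actions are $\cS\cup\{\Wait\}$ at ages $n<N$, and $\cS$ at age $N$. A policy $\pi$ takes the action $\pi_n(x_n)$ at age $n$. Let $\mu_n(x,b)$ be the expected reward of taking action $b$ at context $x$ and age $n$, and following $\pi$ afterwards. It depends on $\pi$ only through the later ages. Define the value and the gaps
\begin{align*}
v_n(x)&=\mu_n(x,\pi_n(x)),\\
G_n(x,b)&=\max_{b'}\mu_n(x,b')-\mu_n(x,b),\\
g_n(x)&=G_n(x,\pi_n(x)).
\end{align*}
Note that $\mu_n(x,\Wait)=\E[v_{n+1}(x_{n+1})\,|\,x_n=x]$.

A \emph{rule} is a stopping time $\tau\le N$ of the contexts, together with a forecast $a$ determined by $x_1,\dots,x_\tau$. Our benchmark is the best rule.

\section{Why Need Errors Not Accumulate?}
If every age chooses an action with gap at most $\epsilon$, backward induction only bounds the total loss by $N\epsilon$. The factor $N$ disappears if all mistakes about timing are on the side of waiting. Call $\pi$ \emph{patient at age} $n<N$ if $v_n(x)\ge\mu_n(x,\Wait)$ for all $x\in\cX_n$. The next lemma is the classical supermartingale verification argument of optimal stopping~\cite{PS}.

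\begin{lemma}\label{once}
If $\pi$ is patient at every age $n<N$, then every rule $(\tau,a)$ satisfies
\[
\E\,U(a,s,\tau)\le \E\,v_1(x_1)+\E\,g_\tau(x_\tau).
\]
\end{lemma}
\begin{proof}
Patience makes $v_n(x_n)$ a supermartingale, so $\E v_\tau(x_\tau)\le\E v_1(x_1)$. By the Markov property, $\E U(a,s,\tau)=\E\mu_\tau(x_\tau,a)$, which is at most $\E[v_\tau(x_\tau)+g_\tau(x_\tau)]$.
\end{proof}

A patient policy therefore pays for its errors only at the age where the benchmark stops. That age is unknown, so all ages still need accurate estimates. The following observation, made precise in Lemma~\ref{key}, shows why this is affordable.

Suppose that a forecast is nearly the best action now, and consider a later age that can be reached at delay cost $\delta$. The gap of the same forecast at that age is nonnegative, and under a patient and accurate policy its mean is $O(\delta)$. Its second moment is then also $O(\delta)$. So about $\delta/\epsilon^2$ samples suffice to compare the nearly best actions to accuracy $\epsilon$, provided that we compare them through their estimated values at the later age. There are about $\bL/\delta$ relevant ages at scale $\delta$. Every dyadic scale thus needs about $\bL/\epsilon^2$ samples per cell of the context space.

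\section{Learning the Complete Forecasting Policy}
\subsection{Learning Regret}
Let $r^k$ be the reward earned on video $k$. The regret is
\[
R(K)=\sum_{k=1}^K\Big(\sup_{(\tau,a)}\E\,U(a,s^k,\tau)-\E\,r^k\Big).
\]
We take $K$ as known and put
\[
H=\lceil\log_2K\rceil,\qquad \iota=\ln\big(2K^2(|\cS|+1)\big).
\]
The letter $c$ denotes positive absolute constants.

The level $l$ hypercubes are the members of the dyadic partition of $[0,1]^d$ with side $2^{-l}$. A \emph{level $l$ policy} is constant on each of them at every age. Fix $L>0$ and $\alpha\in(0,1]$. In both assumptions below, $l$ and $n$ are arbitrary and $x,x'\in\cX_n$ lie in the same level $l$ hypercube.

\begin{assumption}[Lipschitz rewards]\label{A1}
For every level $l$ policy and every action $b$,
$|\mu_n(x,b)-\mu_n(x',b)|\le L2^{-\alpha l}$.
\end{assumption}

\begin{assumption}[Lipschitz propagation]\label{A2}
For every age $m>n$ and every union $A$ of level $l$ hypercubes,
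$|P_n(x_m\in A|x)-P_n(x_m\in A|x')|\le L2^{-\alpha l}$.
\end{assumption}

The Lipschitz condition of \cite{Xu} is stated for fixed policies at the other ages. When it holds uniformly over those policies, it implies Assumption~\ref{A1} with constant $Ld^{\alpha/2}$. Assumption~\ref{A2} is used only for nonuniform arrivals. Both hold if $x\mapsto P_n(\cdot|x)$ is $(L,\alpha)$-H\"older from the maximum norm to total variation, a condition of the kind used in~\cite{OR}. They also allow features that stay fixed during the life of a video.

\subsection{Online Prediction with Dyadic Look-Ahead}
The basic module, Dyadic-Lookahead, has two parameters: a level $l$ and an accuracy $\epsilon=2^{-J}$ with $J\in\{0,\dots,H\}$. The \emph{cells} of age $n$ are the level $l$ hypercubes that meet $\cX_n$. A function of cells is also regarded as a function of contexts.

\emph{Checkpoints.} For $0\le j\le J$, group the ages into \emph{$j$-blocks} according to the value of $\lfloor2^j\Lambda_n\rfloor$. These are intervals, they are refined as $j$ grows, and there are at most $2^j\bL$ of them. A \emph{checkpoint} is the last age of a $J$-block. The module waits at all other ages.

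The \emph{rank} $j(n)$ of a checkpoint $n$ is the least $j$ for which $n$ ends a $j$-block. Age $N$ has rank $0$, and
\begin{equation}\label{ranks}
\sum_{\text{checkpoints }n}2^{-j(n)}\le(J+1)\bL .
\end{equation}
If $j=j(n)\ge1$, the \emph{anchor} $m$ of $n$ is the last age of its $(j-1)$-block. This is a later checkpoint of smaller rank. If $j=0$, the anchor is a fictitious age $m=N+1$, at which $U$ and all values, gaps, estimates and widths are zero. In both cases,
\begin{equation}\label{delay}
U(a,s,u)-U(a,s,m)\le2^{1-j}\qquad(n\le u<m).
\end{equation}

\emph{Filing.} Each finished video is filed in at most one cell of one checkpoint. Let $M_n(C)$ be the number of videos filed so far in cell $C$ of checkpoint $n$, and define its weight
\[
W_n(C)=2^{j(n)}\big(M_n(C)+1\big).
\]
For each video, a threshold is drawn independently and uniformly from $\{1,2,4,\dots,2^H\}$. The video is filed in the cell of $x_n$ at the first checkpoint $n$ where $W_n(x_n)$ is at most the threshold. If there is no such checkpoint, it is discarded.

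\emph{Estimation.} The checkpoints are processed backwards. Consider a cell $C$ of a checkpoint $n$ with rank $j$ and anchor $m$. Let $\avg$ denote the average over the videos $i$ filed there, taken to be $0$ if there are none. Let $y_i$ be the context of video $i$ at age $m$.

For an action $b$, replay video $i$ with action $b$ at age $n$ and the already computed policy afterwards. If this issues a forecast $a$ at an age $u<m$, put
\[
b_i=a,\qquad \xi_i=U(a,s^i,u)-U(a,s^i,m).
\]
Otherwise put $b_i=\pi_m(y_i)$ and $\xi_i=0$. The estimates and the width are
\begin{align}
\hat\mu_n(C,b)&=\avg\big[\hat\mu_m(y_i,b_i)+\xi_i\big],\label{est}\\
B_n(C)&=(1+2^{j+1}\epsilon)\avg B_m(y_i)\nonumber\\
&\qquad+2\epsilon+\frac{320\,\iota}{\epsilon W_n(C)}.\label{width}
\end{align}
If \eqref{width} is at least $1$, we reset $B_n(C)=1$ and $\hat\mu_n(C,\cdot)=0$. Empty cells are always reset.

\emph{Decision.} Let $\hat a$ maximize $\hat\mu_n(C,a)$ over $a\in\cS$, with ties broken in a fixed order. Set $\pi_n(C)=\hat a$ if $n=N$ or
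\begin{equation}\label{decide}
\hat\mu_n(C,\hat a)>\hat\mu_n(C,\Wait)+3B_n(C),
\end{equation}
and set $\pi_n(C)=\Wait$ otherwise.

\begin{algorithm}[t]
\caption{Dyadic-Lookahead$(l,\epsilon)$}\label{alg}
\begin{algorithmic}
\For{each video $k=1,\dots,K$}
\For{each checkpoint $n$, from last to first}
\State Compute $\hat\mu_n$, $B_n$ and $\pi_n$ from \eqref{est}--\eqref{decide}.
\EndFor
\State Apply $\pi$ to video $k$ and observe its whole record.
\State Draw a threshold, and file or discard the video.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Patient-Forecast and Its Regret}
Patient-Forecast runs one copy of Algorithm~\ref{alg} for each $l\le(H+1)^2$ and each $J\le H$. The reward of every copy is known once a video ends. The copy to be followed on the next video is drawn by exponential weights. For $Q$ experts with arbitrary rewards in $[0,1]$, exponential weights with learning rate $\sqrt{8(\ln Q)/K}$ loses at most $\sqrt{(K/2)\ln Q}$ in expectation against the best expert \cite[Theorem 2.2]{CBL}. Neither $L$ nor $\alpha$ is an input.

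The next definition places the two arrival scenarios of \cite{Xu} in one family.

\begin{definition*}
The arrivals are \textbf{confined to level $l_0$} if each $\cX_n$ lies in one level $l_0$ hypercube. They are \textbf{uniform} if, in addition, each $x^k_n$ is uniformly distributed on that hypercube. We write $L_0=L2^{-\alpha l_0}$. The \textbf{worst case} is $l_0=0$, which confines nothing. The \textbf{best case} is $l_0=\lceil\log_2(K)/(3\alpha)\rceil+1$.
\end{definition*}

Uniformity concerns only the marginal law at each age and allows dependence between ages.

\begin{theorem}\label{upper}
Let Assumption~\ref{A1} hold, and let the arrivals be confined to a level $l_0\le H^2$. Suppose that the arrivals are uniform or that Assumption~\ref{A2} holds. Then, for every $N$, Patient-Forecast satisfies
\[
R(K)\le c\,2^d\iota^6\Big(L_0^{\frac{d}{2\alpha+d}}\bL^{\frac{\alpha}{2\alpha+d}}K^{\frac{\alpha+d}{2\alpha+d}}+\sqrt{\bL K}\Big).
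\]
In particular, if $\Lambda\le1$, the following hold uniformly in $N$.
\begin{itemize}
\item In the worst case, $R(K)=\tilde O\big(K^{\frac{\alpha+d}{2\alpha+d}}\big)$.
\item In the best case, $R(K)=\tilde O\big(K^{\frac23-\frac{\alpha}{6\alpha+3d}}\big)$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

The proof never uses that the outcome $s$ belongs to the set of forecasts. The single-age problem of \cite[Theorem 2]{Xu} is therefore the case $N=1$, with $\Wait$ as one more forecast and the vector of rewards as the outcome. Assumption~\ref{A2} is then vacuous, so that theorem is improved under its own smoothness hypothesis. For example, when $\alpha=1$ and $d=2$, its exponents $5/6$ and $2/3$ become $3/4$ and $7/12$.

\subsection{Optimality of the Bound}
\begin{theorem}\label{lower}
For each reward below and every learning algorithm, there is an instance with identically distributed videos that satisfies Assumptions~\ref{A1} and~\ref{A2} and on which the stated bound holds.
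\begin{itemize}
\item Let $\cS=\{0,1\}$ and $U=\frac12(\mathbf 1\{a=s\}+\psi(n))$, where $N$ is arbitrary and $\psi$ is nonincreasing with values in $[0,1]$. For any level $l_0$ with $L_0\ge K^{-1/2}$, the arrivals can be taken uniform at that level, and
\[
R(K)\ge c\,2^{-d}\min\Big\{K,\;L_0^{\frac d{2\alpha+d}}K^{\frac{\alpha+d}{2\alpha+d}}\Big\}.
\]
\item Let $L\ge4$ and let $T\le\min\{N,K\}$ be a positive integer. There is a reward, nonincreasing in the age, with $|\cS|=2T$ and $\bL=T$, for which
\[
R(K)\ge c\,2^{-d}\min\Big\{K,\;L^{\frac d{2\alpha+d}}\bL^{\frac{\alpha}{2\alpha+d}}K^{\frac{\alpha+d}{2\alpha+d}}\Big\}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
The construction is given in the Appendix.
\end{proof}

In these parameter ranges the term $\sqrt{\bL K}$ of Theorem~\ref{upper} is dominated by the other term, and $R(K)\le K$ always holds. So for fixed $d$ the two theorems agree up to powers of $\log K$.

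\subsection{Complexity of Patient-Forecast}
Count a cell lookup or an evaluation of $U$ as one operation. Only nonempty cells are stored. To recompute the policy before video $k$, each filed video is replayed once for $\Wait$ and evaluated once for each forecast. This takes $O(k(N+|\cS|))$ operations. There are $O(\log^3K)$ copies, so the total time is $\tilde O(K^2(N+|\cS|))$ and the space is $\tilde O(K(N+|\cS|))$.

For identically distributed videos it suffices to recompute when $k$ is a power of two. The per-video bound obtained from Lemma~\ref{transport} and \eqref{pervideo} is then nonincreasing in $k$, so its sum at most doubles. The total time drops to $\tilde O(K(N+|\cS|))$.

\section{Conclusions and Future Work}
We have found the minimax regret of learning a complete forecasting policy, up to logarithmic factors. It depends on the ages only through the accumulated cost of delay. For a fixed context dimension and smoothness, and a reward that adds accuracy to timeliness, observing a video more often does not worsen the rate.

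Several questions remain. We do not know whether Assumption~\ref{A2} can be removed for nonuniform arrivals, or whether smoothness of the optimal values alone is enough. Our analysis does not cover initial contexts chosen in response to earlier videos. The constants and the power of $\iota$ have not been optimized, and we have not evaluated the algorithm on data.

\appendix
We first analyze one copy of Algorithm~\ref{alg} whose parameters satisfy $L2^{-\alpha l}\le\epsilon$. Assumption~\ref{A1} is in force. In Lemmas~\ref{indep}--\ref{transport} we fix $k$, and all weights, estimates and widths are those computed before video $k$. The functions $\mu_n,v_n,G_n,g_n$ refer to the resulting level $l$ policy. Put
\[
\gamma_j=2^j\epsilon/64\le1/64 .
\]

The \emph{head} of a filed video consists of its threshold, its filing age and its contexts up to that age. The head of a discarded video consists of its threshold and all its contexts. Let $\cG$ be the $\sigma$-field generated by the heads of videos $1,\dots,k-1$. The weights are $\cG$-measurable.

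\begin{lemma}\label{indep}
Given $\cG$, the tails of the filed videos at their filing ages are independent. A video filed at age $n$ with context $x$ has tail law $P_n(\cdot|x)$.
\end{lemma}
\begin{proof}
The weights that a video meets are functions of the earlier heads. Given the earlier videos and all thresholds up to its own, its filing age is thus a stopping time of its own contexts. By the Markov property, its tail has law $P_n(\cdot|x)$ given its head and everything that preceded the video. The later heads are functions of the heads so far and of later videos and thresholds, which are independent of the past. Conditioning on them therefore does not change the joint law of the tails so far. The claim follows by induction on the number of videos.
\end{proof}

The next lemma is the main step. It controls the estimates only up to a common shift, and it allows larger errors for actions with larger gaps.

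\begin{lemma}\label{key}
With probability at least $1-1/K$, the following hold for every checkpoint $n$, every cell $C$ and every $x\in C\cap\cX_n$.
\begin{enumerate}
\item[(a)] There is a number $z_n(C)$, not depending on $x$, such that for all actions $b$,
\begin{multline*}
|\hat\mu_n(C,b)-\mu_n(x,b)-z_n(C)|\\
\le10\gamma_{j(n)}G_n(x,b)+B_n(C).
\end{multline*}
\item[(b)] $g_n(x)\le6B_n(C)$.
\item[(c)] If $n<N$, then $v_n(x)\ge\mu_n(x,\Wait)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: concentration.} Consider a cell $C$ of a checkpoint $n$ with rank $j$ and anchor $m$, in which $M\ge1$ videos are filed. Write $\gamma=\gamma_j$ and $\kappa=\iota/(\gamma M)$. For an action $b$, define
\[
Z_i=\mu_m(y_i,b_i)-v_m(y_i)+\xi_i\in[-2,2].
\]
Condition on $\cG$ and on the tails of the videos filed at ages after $n$. This fixes the policy after age $n$. By Lemma~\ref{indep}, the $Z_i$ are then independent.

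By the Markov property at age $m$, the variable $\mu_m(y_i,b_i)+\xi_i$ has the same mean as the reward of the replay. The conditional mean of $Z_i$ is therefore
\begin{equation}\label{mean}
e_i=\mu_n(x^i_n,b)-\nu_i,\quad \nu_i=\E[v_m(x_m)\,|\,x_n=x^i_n].
\end{equation}
Note that $\nu_i$ does not depend on $b$.

We use the inequality $e^{t-t^2}\le1+t$ for $|t|\le1/2$, as in \cite{CMS,Wang}. It shows that $\exp(\pm\gamma(Z_i-e_i)-\gamma^2Z_i^2)$ has mean at most $1$. Since $Z_i^2\le2|Z_i|$, Markov's inequality gives
\begin{equation}\label{conc}
\zeta:=|\avg(Z_i-e_i)|\le2\gamma\avg|Z_i|+\kappa
\end{equation}
with probability at least $1-2e^{-\iota}$. Given $\cG$, there are at most $K$ nonempty cells over all checkpoints. So with probability at least $1-1/K$, \eqref{conc} holds for all of them and all actions. We work on this event and use backward induction over the checkpoints, with $z_{N+1}=0$.

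\emph{Step 2: proof of (a).} For a reset cell, (a) holds with $z_n(C)=0$. Consider any other cell, and fix $x$ and $b$. Put
\[
p_i=6B_m(y_i)+2^{1-j},\qquad \bar B=\avg B_m(y_i),
\]
and
\[
F=G_n(x,b)+2\epsilon+12\bar B+2^{2-j}.
\]
By \eqref{delay} and by (b) at age $m$,
\[
0\le G_m(y_i,b_i)=g_m(y_i)+\xi_i-Z_i\le p_i-Z_i .
\]
Hence both $G_m(y_i,b_i)$ and $|Z_i|$ are at most $2p_i-Z_i$.

The policy is patient at all ages after $n$ and before $N$. This follows from (c) at checkpoints, and it is trivial at the other ages, where the policy waits. If $m\le N$, we get $\nu_i\le\mu_n(x^i_n,\Wait)$. If $m=N+1$, then $\nu_i=0$. In both cases \eqref{mean} and Assumption~\ref{A1} give
\[
-e_i\le G_n(x^i_n,b)\le G_n(x,b)+2\epsilon .
\]
Thus $\avg(2p_i-Z_i)\le F+\zeta$, and so
\begin{equation}\label{self}
\avg|Z_i|\le F+\zeta,\qquad \avg G_m(y_i,b_i)\le F+\zeta .
\end{equation}
Substituting the first bound in \eqref{conc} and using $2\gamma\le1/2$ yields $\zeta\le4\gamma F+2\kappa$.

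Define $z_n(C)=\avg[z_m(y_i)+v_m(y_i)-\nu_i]$, which depends on neither $b$ nor $x$. By \eqref{est} and \eqref{mean},
\begin{align*}
&\hat\mu_n(C,b)-\mu_n(x,b)-z_n(C)\\
&\quad=\avg\big[\hat\mu_m(y_i,b_i)-\mu_m(y_i,b_i)-z_m(y_i)\big]\\
&\qquad+\avg(Z_i-e_i)+\avg\big[\mu_n(x^i_n,b)-\mu_n(x,b)\big].
\end{align*}
The first average vanishes if $m=N+1$. Otherwise $10\gamma_{j(m)}\le5\gamma$, so (a) at age $m$ and \eqref{self} bound its absolute value by $5\gamma(F+\zeta)+\bar B$. As $5\gamma\le1/4$, the whole expression has absolute value at most
\begin{align*}
&5\gamma F+\tfrac54\zeta+\bar B+\epsilon
\;\le\;10\gamma F+\tfrac52\kappa+\bar B+\epsilon\\
&\quad=10\gamma G_n(x,b)+(1+120\gamma)\bar B\\
&\qquad+\big(1+20\gamma+\tfrac{40}{64}\big)\epsilon+\tfrac52\kappa .
\end{align*}
Here $120\gamma\le2^{j+1}\epsilon$ and $20\gamma+40/64\le1$. Since $M+1\le2M$, we also have $\frac52\kappa\le320\iota/(\epsilon W_n(C))$. Comparison with \eqref{width} proves (a).

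\emph{Step 3: proof of (b) and (c).} Suppress $n$, $C$ and $x$, and let $z'=z+\max_b\mu(b)$. Since $10\gamma\le1/6$, part (a) gives
\[
z'-\tfrac76G(b)-B\le\hat\mu(b)\le z'-\tfrac56G(b)+B .
\]
Some action has gap zero, so $\max_b\hat\mu(b)\ge z'-B$. The estimate of the selected action is within $3B$ of this maximum. Its gap therefore satisfies $\frac56G\le5B$, which is (b).

Part (c) is trivial if the policy waits. Otherwise $\hat a$ has the largest estimate of all actions, so $\frac56G(\hat a)\le2B$. If $G(\Wait)<G(\hat a)$, we would obtain
\[
\hat\mu(\hat a)-\hat\mu(\Wait)\le\tfrac13G(\hat a)+2B\le3B,
\]
contrary to \eqref{decide}. Hence $\mu(\hat a)\ge\mu(\Wait)$.
\end{proof}

It remains to bound the widths. Let $w^k$ be the smallest weight of a cell that video $k$ visits at a checkpoint. Let $\underline w^k$ be the smallest weight of any cell at any checkpoint. Age $N$ has rank $0$, so $1\le\underline w^k\le w^k\le K$.

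\begin{lemma}\label{transport}
Let $\tau$ be a stopping time of the contexts of video $k$ whose values are checkpoints. Then
\[
\E B_\tau(x^k_\tau)\le e^4(J+1)\Big(3\epsilon+\frac{320\iota}{\epsilon}\,\E\frac1{\underline w^k}\Big).
\]
Under Assumption~\ref{A2}, $\underline w^k$ can be replaced by $w^k$.
\end{lemma}
\begin{proof}
Ranks decrease strictly along a chain of anchors. Such a chain thus has at most $J+1$ checkpoints, and the product of its factors $1+2^{j+1}\epsilon$ is at most $\exp(\sum_{j\le J}2^{j+1-J})\le e^4$. Iterating \eqref{width} proves the first claim.

For the second, let $\beta_n(C)=\E[B_n(C)|\cG]\in[0,1]$, and treat $\cG$ as fixed. The function $B_m$ depends only on tails filed at ages $m$ and later. By Lemma~\ref{indep}, it is independent of the context $y_i$ of a video filed in cell $C$ at age $n<m$. For every $x\in C\cap\cX_n$, it follows that
\begin{align*}
\E[B_m(y_i)|\cG]&=\int\beta_m(x_m)\,dP_n(\cdot|x^i_n)\\
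&\le\int\beta_m(x_m)\,dP_n(\cdot|x)+\epsilon .
\end{align*}
The inequality is Assumption~\ref{A2} applied to the superlevel sets of $\beta_m$. By \eqref{width},
\[
\frac{\beta_n(x)}{1+2^{j+1}\epsilon}\le\int\beta_m(x_m)\,dP_n(\cdot|x)+3\epsilon+\frac{320\iota}{\epsilon W_n(x)} .
\]
This also holds for reset cells, since a reset does not increase the width. Iterating along the anchors bounds $\beta_n(x)$ by
\[
e^4(J+1)\int\Big(3\epsilon+\max_{u\ge n}\frac{320\iota}{\epsilon W_u(x_u)}\Big)dP_n(\cdot|x),
\]
where $u$ runs over checkpoints and $x_n=x$. Video $k$ is independent of the past, so $\E B_\tau(x^k_\tau)=\E\beta_\tau(x^k_\tau)$. The Markov property at $\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{count}
Suppose that every age has at most $D$ cells. Then
\[
\sum_{k=1}^K\E\frac1{w^k}\le c\,\iota^3\bL D .
\]
If, at each age, each video visits each cell with probability at least $1/D$, then also
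\[
\sum_{k=1}^K\E\frac1{\underline w^k}\le c\,\iota^4\bL D .
\]
\end{lemma}
\begin{proof}
With probability $1/(H+1)$, the threshold of video $k$ lies in $[w^k,2w^k)$. The video is then filed in a cell of weight less than $2w^k$. Let $Y^k$ be the reciprocal of the weight of the receiving cell just before filing, with $Y^k=0$ for a discarded video. Then $\E[1/w^k]\le2(H+1)\E Y^k$.

A cell of rank $j$ contributes at most $2^{-j}(1+\ln K)$ to $\sum_kY^k$. By \eqref{ranks}, this sum is at most $(J+1)\bL D(1+\ln K)$. Since $J+1\le H+1\le c\iota$, the first claim follows.

For the second claim, fix $h\in\{0,\dots,H\}$ and call a cell \emph{light} if its weight is at most $2^h$. Only ranks $j\le h$ have light cells, and such a cell is light exactly when it holds fewer than $2^{h-j}$ videos. For a checkpoint $n$ of rank $j\le h$, put
\[
\Phi_n=\sum_C\big(2^{h-j}-M_n(C)\big)^+ .
\]
Suppose that $n$ is the first checkpoint with a light cell when a video arrives. It has at least $2^{j-h}\Phi_n$ light cells. If the video visits one of them and draws the threshold $2^h$, it is filed there. So $\Phi_n$ drops by one with conditional probability at least $2^{j-h}\Phi_n/(D(H+1))$.

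The values from which $\Phi_n$ drops are at most $K$ distinct positive integers, so their reciprocals sum to at most $1+\ln K$. Taking expectations of this sum shows that the expected number of videos for which $n$ is the first checkpoint with a light cell is at most
\[
2^{h-j}D(H+1)(1+\ln K).
\]
Summing over $n$ with \eqref{ranks} gives $\sum_k\Pr(\underline w^k\le2^h)\le c\,2^h\iota^3\bL D$. Finally, use
$1/\underline w^k\le\sum_{h=0}^H2^{1-h}\mathbf 1\{\underline w^k\le2^h\}$.
\end{proof}

We can now combine the lemmas.

\begin{proof}[Proof of Theorem~\ref{upper}]
Take any rule for video $k$, and postpone its forecast to the last age $\tau$ of the $J$-block in which it stops. The result is again a rule, and it loses at most $\epsilon$. On the event of Lemma~\ref{key}, which is independent of video $k$, the policy is patient at every age $n<N$. By Lemma~\ref{once} and Lemma~\ref{key}(b), the expected loss of the copy against the original rule is at most
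\begin{equation}\label{pervideo}
\epsilon+1/K+6\,\E B_\tau(x^k_\tau).
\end{equation}

Let $l\ge l_0$ and $D=2^{d(l-l_0)}$. Every age has at most $D$ cells, and under uniform arrivals each has probability $1/D$. Under either hypothesis of the theorem, Lemmas~\ref{transport} and~\ref{count} therefore bound the regret of the copy by
\begin{equation}\label{copy}
c\big(\iota K\epsilon+\iota^6\bL D/\epsilon\big).
\end{equation}

To select a copy, let
\[
\epsilon_*=\max\Big\{(\bL/K)^{1/2},\;L_0^{\frac d{2\alpha+d}}(\bL/K)^{\frac\alpha{2\alpha+d}}\Big\}.
\]
If $\epsilon_*\ge1$, the theorem follows from $R(K)\le K$. Otherwise take $\epsilon=2^{-J}\in[\epsilon_*,2\epsilon_*)$, so that $0\le J\le H$. Let $l$ be the least level with $l\ge l_0$ and $L2^{-\alpha l}\le\epsilon$.

If $l=l_0$, then $D=1\le K\epsilon^2/\bL$. If $l>l_0$, then
\[
2^{d(l-1-l_0)}<(L_0/\epsilon)^{d/\alpha}\le K\epsilon^2/\bL\le K .
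\]
In both cases $D\le2^dK\epsilon^2/\bL$ and $l\le l_0+H+1\le(H+1)^2$. Patient-Forecast thus runs this copy, and \eqref{copy} is at most $c2^d\iota^6K\epsilon_*$. Exponential weights adds at most $c\sqrt{\iota K}$, which is absorbed.

The two special cases follow from $L_0=L$ and $L_0\le LK^{-1/3}$, respectively. In the best case, $l_0\le H^2$ once $K$ exceeds a constant depending only on $\alpha$.
\end{proof}

\emph{Remark}: The derivation of \eqref{copy} uses no geometry beyond the two assumptions at the chosen partition. If every age has at most $D$ possible contexts, we may take single contexts as cells, and both assumptions hold with zero error. Optimizing $\epsilon$ then gives regret $\tilde O(\sqrt{\bL DK})$ for arbitrary Markov dynamics and every $N$.

\begin{proof}[Proof of Theorem~\ref{lower}]
We use the standard Assouad construction for classification (see, e.g., \cite{AT}) on $T$ copies of a hypercube, and then embed it in the forecasting model.

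\emph{A classification problem.} Let $C_0$ be a level $l_1$ hypercube. Suppose that $L_1=L2^{-\alpha l_1}$ satisfies $L_1^2\ge T/K$, and put
\[
\epsilon_1=L_1^{\frac d{2\alpha+d}}(T/K)^{\frac\alpha{2\alpha+d}}\le L_1,\qquad \Delta=\frac{\min\{\epsilon_1,1\}}{16}.
\]
Divide $C_0$ into $q^d$ equal subcubes, where $q=\lceil(L_1/\epsilon_1)^{1/\alpha}\rceil$. Then $Tq^d\ge K\epsilon_1^2$. For $x$ in a subcube $Q$, let
\[
\phi(x)=\min\big\{\Delta,\tfrac L2\operatorname{dist}_\infty(x,\partial Q)^\alpha\big\}.
\]
Since $q\le2(L_1/\epsilon_1)^{1/\alpha}$, we have $\frac12L_1(4q)^{-\alpha}\ge\epsilon_1/16$. Hence $\phi=\Delta$ on the concentric cube with half the side of $Q$.

Fix signs $\omega_{t,Q}\in\{-1,1\}$, where $t$ takes $T$ values. An example consists of a uniform index $t$, an independent uniform point $x\in C_0$, and a bit $\chi$ with conditional mean $\frac12+\omega_{t,Q}\phi(x)$ for $x\in Q$. This mean is $(L,\alpha)$-H\"older in $x$ for the maximum norm. A guess of $\chi$ that disagrees with the sign lowers the probability of being correct by $2\phi(x)$.

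Flipping one sign changes the law of $K$ examples by a Kullback--Leibler divergence of at most $16\Delta^2K/(Tq^d)\le1/16$. By Pinsker's inequality, the total variation distance is below $1/2$. Now draw the signs uniformly. For each $(t,x)$, any guess based on the earlier examples disagrees with the relevant sign with probability at least $1/4$. For some choice of signs, the expected number of excess mistakes in $K$ rounds is therefore at least
\begin{equation}\label{assouad}
K\cdot2^{-d}\cdot2\Delta\cdot\tfrac14=2^{-d-5}K\min\{\epsilon_1,1\}.
\end{equation}

\emph{First claim.} Take $T=1$ and $l_1=l_0$. Let $x_n=x$ at all ages and $s=\chi$. The arrivals are uniform and the Markov property holds. Two contexts in the same level $l$ hypercube stay in it, and a level $l$ policy treats them alike. Both assumptions follow. The best rule forecasts the likelier bit at age $1$. Waiting reveals nothing and cannot increase $\psi$, so the regret is at least half of \eqref{assouad}.

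\emph{Second claim.} Take $l_1=2$, so that $L_1\ge L/4\ge1$. Let $t$ range over $\{N-T+1,\dots,N\}$, let the status be $(t,\chi)$, and set
\[
U\big((t',\chi'),(t,\chi),n\big)=\mathbf 1\{\chi'=\chi,\ n\le t\}.
\]
Exactly $T-1$ terms of \eqref{budget} equal $1$ and the others vanish, so $\bL=T$.

Choose two points, called dormant and expired, such that they and $C_0$ lie in three different level $2$ hypercubes. The context is dormant before age $t$, equals $x$ at age $t$, and is expired afterwards. A context that is not expired determines all earlier contexts, and the expired context has a deterministic tail. So the Markov property holds.

Contexts of different kinds share a hypercube only at levels $l\le1$, where $L2^{-\alpha l}\ge1$ and both assumptions are trivial. Two contexts in $C_0$ have the same later contexts, zero value of waiting, and H\"older forecast rewards. Both assumptions therefore hold.

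One admissible rule waits until the context lies in $C_0$ and then forecasts the likelier bit. The forecast of any algorithm is a function of $(t,x)$, the earlier videos and its own randomness, and it earns at most $\mathbf 1\{\chi'=\chi\}$. The regret is thus at least \eqref{assouad}.
\end{proof}

\end{document}
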